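# Facets and Convex Hull Descriptions for the Working Days Constraints in Crew Rostering

Claude

*Autonomous unpublished manuscript*

The rule that a crew member must rest at least once in each of a family of time windows is studied from a polyhedral point of view. We consider the convex hull of the rosters of one employee when activities cover whole days, nonoverlapping activities are compatible, and a one-day duty is always available. Cappanera and Gallo (2004) found the dimension of the face induced by a cover inequality for one window and the activities of one cover. We find it for all windows and all activities together, provided no window lies within another window or within an activity. Under the same proviso, every cover inequality has a unique strongest lifting, and this lifting is a facet. The lifted covers belong to a class of *window inequalities*, separable by maximum flow. We prove that these and the trivial inequalities describe the convex hull for every family of windows if and only if the activities contain no *chain*, a pattern of four crossing intervals. When chains are allowed, two windows can produce exponentially large facet coefficients.

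*Subject classifications*: transportation, scheduling, personnel: crew rostering; programming: integer; cutting plane/facet: convex hull.

## 1. Introduction

An airline roster must give each crew member a day off at regular intervals. The usual rule allows at most $p$ consecutive working days, so that every window of $p+1$ days contains a rest. One linear constraint per window expresses this rule, but the relaxation is weak when activities last several days.

Cappanera and Gallo (2004) strengthen it by means of *covers*. A cover $c$ is a sequence of activities that fills a window, and at most $|c|-1$ of them can go to the same employee. Their main theorem concerns the polytope involving only the rest days of that window and the activities of $c$. If this polytope has dimension $n$, and $k$ members of $c$ last one day, then the cover inequality induces a face of dimension $n-k-1$. The authors also lift the inequality with activities that cover the same days of the window as a member of $c$. Their analysis does not treat other overlapping activities or the interaction between windows, and it gives a complete description only for covers made of one-day activities.

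Three other lines of work are related. The first concerns bounded runs of on and off periods (Lee et al. 2004, Queyranne and Wolsey 2017) and rostering with daily shifts (Felici and Gentile 2004). These models have no indivisible activities lasting several days. The second uses additional variables, as in the multicommodity models of Balakrishnan et al. (2022) for duty time limits. The standard device of recording the last rest day gives a compact extended formulation of our polytope too; our concern is its description in the original variables. The third derives cuts from infeasible paths and reachability (Ascheuer et al. 2000, Lysgaard 2006). Tellache and Baldacci (2025) adapt such cuts to paths that must use a rest arc.

The inequalities studied here are cuts of this last kind, and they have the form of generalized subtour elimination constraints (see Goemans 1994). On the polytope of Cappanera and Gallo they reduce to flower inequalities, which Del Pia and Khajavirad (2018) introduced for multilinear polytopes. We claim no novelty for that special case or for the use of minimum cuts on a single window.

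The model is given in §2. In §3 the window inequalities are introduced and their faces analyzed, and in §4 the analysis is applied to covers. In §5 we determine when the inequalities give a complete description, and in §6 we show what can happen otherwise. Conclusions are drawn in §7.

The main contributions are the extension of the theorem of Cappanera and Gallo to the whole horizon and to arbitrary overlaps (Theorems 1 and 2), and the exact characterization of the activity sets for which the window inequalities suffice under every rest rule (Theorem 3).

## 2. The Model

The horizon consists of days $1,\dots,m$. We use a graph with nodes $0,\dots,m$, where day $t$ lies between nodes $t-1$ and $t$. A service activity $e$ is an arc $(i_e,j_e)$ with $i_e<j_e$, and it covers days $i_e+1,\dots,j_e$. The set of activities is $A$, and parallel arcs are allowed.

An activity covering one day is a *singleton*. Throughout the paper, every day is assumed to be covered by some singleton. In the model of Cappanera and Gallo this role is played by the physiologic rest duty, which is always available and counts as a working day.

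A *schedule* is a set of activities no two of which cover the same day. The uncovered days are its *rest days*. We identify a schedule with its incidence vector $y$, write $y(B)=\sum_{e\in B}y_e$, and put

$$x_t=1-\sum_{e:\ i_e<t\le j_e}y_e,\qquad \omega_v=1-\sum_{e:\ i_e<v<j_e}y_e .$$

Thus $x_t=1$ on rest days, and $\omega_v=1$ when no selected activity jumps over node $v$. Every schedule satisfies the *trivial inequalities*

$$y_e\ge 0\quad \forall e\in A,\qquad x_t\ge 0\quad \forall t\in\{1,\dots,m\}.\tag{1}$$

A *window* $W=[a,b]$, with $0\le a<b\le m$, consists of days $a+1,\dots,b$. Its *inner nodes* are $a+1,\dots,b-1$. A *rest rule* is a family $\mathcal W$ of windows, and $\mathcal W_p$ denotes the family of all windows of $p+1$ days. A *roster* is a schedule with a rest day in every window of $\mathcal W$. The convex hull of the rosters is denoted by $P(A,\mathcal W)$, or simply $P$.

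As in the theorem of Cappanera and Gallo, resource constraints and incompatibilities between nonoverlapping activities are not part of the polytope. Inequalities valid for $P$ remain valid when they are added.

**Definition 1.** A *stretch* is a directed path of activities, possibly consisting of a single node. It *spans* $[a,b]$ if it starts at a node $\le a$ and ends at a node $\ge b$.

The rest days cut a schedule into node-disjoint stretches, whose nodes are exactly those with $\omega_v=1$. The schedule has no rest in $W$ if and only if one of these stretches spans $W$, and at most one of them can do so.

## 3. Valid Inequalities

Fix a window $W=[a,b]$ and a set $K$ of its inner nodes. Let

- $U=K\cup\{v: v\le a\}\cup\{v: v\ge b\}$, and
- $E_K$ be the set of activities that have both ends in $U$ and cover some day of $W$.

The *window inequality* of $(W,K)$ is

$$g_K:=\sum_{v\in K}\omega_v-y(E_K)\ \ge\ 0.\tag{2}$$

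Writing $[\,\cdot\,]$ for the indicator of a statement, it is equivalent to

$$\sum_{e\in A}\alpha_e y_e\le |K|,\qquad \alpha_e=|\{v\in K: i_e<v<j_e\}|+[e\in E_K].\tag{3}$$

For a stretch $Q$, let $g_K(Q)$ be the number of its nodes in $K$ minus the number of its arcs in $E_K$. The value of $g_K$ at a schedule is the sum of its values on the stretches of that schedule.

We call $Q$ *old* if it starts at a node $\le a$, and *young* otherwise. We call it *tight* if $g_K(Q)=-[Q\text{ spans }W]$. An arc *enters* $U$ if only its head is in $U$, and *leaves* $U$ if only its tail is.

**Lemma 1.** *Every stretch satisfies $g_K(Q)\ge-[Q\text{ spans }W]$. Moreover:*

*(T1) An old stretch is tight if and only if it never enters $U$.*

*(T2) A young stretch is tight if and only if either it avoids $U$, or it never leaves $U$ and ends at a node $\ge b$.*

**Proof.** Call a maximal subpath of $Q$ with all nodes in $U$ a *piece*. Every arc of $Q$ in $E_K$ lies in a piece. A piece with $k$ nodes in $K$ has $k-1$ arcs in $E_K$, plus one if it contains a node $\le a$, plus one if it contains a node $\ge b$. Hence

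$$g_K(Q)=(\text{number of pieces})-[Q\text{ starts at a node}\le a]-[Q\text{ ends at a node}\ge b].$$

If either indicator is $1$, there is at least one piece, and $Q$ is tight exactly when there is only one. If both are $0$, then $Q$ is tight exactly when there is no piece. All the claims follow. □

No stretch of a roster spans a window of $\mathcal W$. Therefore (2) is valid for $P$ whenever $W\in\mathcal W$, and a roster satisfies it with equality if and only if all its stretches are tight.

In the rest of this section and in §4 we take $W\in\mathcal W$ and assume:

**(N)** No window of $\mathcal W$ contains another, and no activity spans a window of $\mathcal W$.

For $\mathcal W_p$ this holds when no activity is longer than $p$ days. Under (N), $P$ contains $0$ and all unit vectors, so $\dim P=|A|$.

To treat covers as well, we allow a set $Z\subseteq A$ of activities to be fixed at zero, and study the face

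$$F(K,Z)=\{y\in P:\ g_K=0,\ y(Z)=0\}.$$

**Definition 2.** Consider the stretches that avoid $Z$ and span no window of $\mathcal W$. Such a stretch is an *entry path to $u$* if it goes from a node $\le a$ to the inner node $u$ and its other nodes are in $K$. It is an *exit path from $u$* if it goes from the inner node $u$ to a node $\ge b$ and its other nodes are in $K$.

An activity is *dead* if it belongs to $Z$, or if it has an end in $K$ but lies on no entry or exit path. It is a *link* if it lies on both an entry path and an exit path.

Entry and exit paths are tight, and both ends of a link are in $K$. Let $\nu$ be the number of dead activities, and let $\gamma$ be the number of connected components of the undirected graph formed on $K$ by the links.

**Theorem 1.** *Assume (N). Suppose that $K\neq\varnothing$ and that every node of $K$ has an entry path to it and an exit path from it. Then the activities used by some roster in $F(K,Z)$ are exactly those that are not dead, and*

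$$\dim F(K,Z)=|A|-\nu-\gamma .$$

**Proof.** Write $F=F(K,Z)$. Let $v_1<\dots<v_k$ be the nodes of $K$, and put $v_0=a$ and $v_{k+1}=b$. We regard the empty set as an entry path to $a$ and as an exit path from $b$.

*The rosters in $F$.* Take a roster in $F$. By (T1) and (T2), the nodes of $K$ that it visits, and its activities with an end in $K$, lie on the longest entry path or the longest exit path that it contains. These two paths are node-disjoint, because the roster rests in $W$. In particular, the roster uses no dead activity.

Conversely, take tight stretches that avoid $Z$ and span no window of $\mathcal W$, each ending strictly before the next one starts. Suppose that every node of $K$ lies between the ends of one of them, ends included. Their activities then form a roster in $F$, because the other stretches of this schedule are single nodes outside $K$. For $0\le h\le k$, this gives the following rosters in $F$:

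- (R1) any entry path to a node $u$ with $v_h\le u<v_{h+1}$, together with any exit path from $v_{h+1}$;
- (R2) any entry path to $v_h$, together with any exit path from a node $u$ with $v_h<u\le v_{h+1}$.

Now let $e$ be an activity that is not dead and lies on no entry or exit path. It has no end in $K$. It cannot have exactly one inner end, since it would then be an entry or exit path itself. By (N), one of the following constructions gives a roster in $F$:

- (R3) If both ends of $e$ are inner, add an entry path to the last $v_h<i_e$ and an exit path from the first $v_{h'}>j_e$. If $j_e\le a$, add an exit path from $v_1$. If $i_e\ge b$, add an entry path to $v_k$.

This proves the first assertion.

*The equations of $F$.* Let $\mathcal E$ be the space of pairs $(w,w_0)$ such that $wy=w_0$ on $F$. Then $\dim F=|A|-\dim\mathcal E$.

Fix $(w,w_0)\in\mathcal E$. By (R1), all entry paths to $v_h$ have the same weight $L(v_h)$. By (R2), all exit paths from $v_h$ have the same weight $R(v_h)$. Furthermore,

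$$L(v_0)=R(v_{k+1})=0,\qquad L(v_h)+R(v_{h+1})=w_0\quad(0\le h\le k).\tag{4}$$

Define $\delta(v)=L(v)+R(v)-w_0$ for $v\in K$. A link $e=(u,v)$ satisfies $w_e=L(v)-L(u)=R(u)-R(v)$, so $\delta(u)=\delta(v)$. Thus $(w,w_0)\mapsto\delta$ is a linear map from $\mathcal E$ to the $\gamma$-dimensional space of functions that are constant on components. It suffices to show that its kernel has dimension $\nu$ and that it is onto.

Suppose $\delta=0$. Comparing with (4) gives $L(v_h)=L(v_{h-1})$ for $1\le h\le k$. Hence $L=0$, $w_0=0$ and $R=0$. By (R1) and (R2), all entry and exit paths have weight $0$. Taking differences of their initial or final parts shows that all their arcs have weight $0$. By (R3), so does every other activity that is not dead. The kernel is therefore spanned by the $\nu$ equations $y_e=0$ with $e$ dead.

Finally, let $\Gamma$ be a component. Let $E^\Gamma$ consist of the arcs of entry paths with head in $\Gamma$ and the arcs of exit paths with tail in $\Gamma$. No link joins $\Gamma$ to another component. Hence an arc of an entry path is in $E^\Gamma$ exactly when its head is in $\Gamma$, and an arc of an exit path is in $E^\Gamma$ exactly when its tail is in $\Gamma$. A roster in $F$ thus uses one arc of $E^\Gamma$ for each node of $\Gamma$ that it visits, so

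$$y(E^\Gamma)+\sum_{u\in\Gamma}\ \sum_{e:\ i_e<u<j_e}y_e=|\Gamma|\qquad\text{on }F.$$

For this equation, $L(v)$ counts the nodes of $\Gamma$ that are $\le v$, and $R(v)$ counts those that are $\ge v$. So $\delta$ is the indicator function of $\Gamma$, and the map is onto. □

**Corollary 1.** *Assume (N), and let $K\ne\varnothing$ and $Z=\varnothing$. Inequality (2) induces a facet different from those induced by (1) if and only if every node of $K$ has an entry path and an exit path, $\nu=0$, and $\gamma=1$.*

**Proof.** If $v\in K$ has no entry path, no roster in the face has a stretch ending at $v$, so $x_{v+1}=0$ on the face. If $v$ has no exit path, then likewise $x_v=0$. In the remaining case Theorem 1 applies. Since $\gamma\ge1$, the face is then a facet exactly when $\nu=0$ and $\gamma=1$. In that case every activity is used by some roster in the face, and every day is a rest day of some roster of type (R1). Hence the facet is not induced by (1). □

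## 4. Lifting the Cover Inequalities

A *cover* of $W=[a,b]$ is a stretch $c$ from $a$ to $b$. With $|c|$ denoting its number of activities, the cover inequality is

$$y(c)\le |c|-1.\tag{5}$$

Let $K$ be the set of inner nodes of $W$ that lie on $c$. Then $|K|=|c|-1$ and $\alpha_e=1$ for $e\in c$, so (3) is a lifting of (5). Put $D=\{e\in A\setminus c:\alpha_e>0\}$.

**Theorem 2.** *Assume (N), and let $c$ be any cover of a window of $\mathcal W$.*

*(i) Inequality (5) induces a face of $P(A,\mathcal W)$ of dimension $|A|-|D|-1$.*

*(ii) Its lifting (3) induces a facet of $P(A,\mathcal W)$.*

*(iii) If $y(c)+\sum_{e\notin c}\alpha'_ey_e\le|c|-1$ is valid for $P(A,\mathcal W)$, then $\alpha'_e\le\alpha_e$ for all $e\notin c$.*

**Proof.** By (N), $K\ne\varnothing$. Let $Z$ be any set of activities disjoint from $c$. By (N), the proper initial parts of $c$ are entry paths and its proper final parts are exit paths. Hence Theorem 1 applies. The arcs of $c$ between consecutive nodes of $K$ are links, so $\gamma=1$.

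Let $e\notin Z$ have an end in $K$. If only one of its ends is inner, $e$ is itself an entry or exit path. If both are inner, $e$ extends an initial part of $c$ to an entry path, or a final part to an exit path. So $e$ is not dead, and

$$\dim F(K,Z)=|A|-|Z|-1.$$

The choice $Z=\varnothing$ gives (ii). The slack of (5) equals $g_K+\sum_{e\in D}\alpha_ey_e$, so (5) induces $F(K,D)$, which gives (i).

For (iii), take $Z=A\setminus(c\cup\{e\})$. Some roster in $F(K,Z)$ uses $e$, and for this roster $y(c)+\alpha_e=|c|-1$. Hence $\alpha'_e\le\alpha_e$. □

The theorem of Cappanera and Gallo is the smallest case of (i). Take a single window filling the horizon, and a cover $c$ with $|c|\ge2$. Let $A$ consist of $c$ and one additional singleton for each day. The variables of the additional singletons are the slacks of the constraints that forbid resting during a selected activity, so $P$ is affinely isomorphic to their polytope. The set $D$ consists of the additional singletons parallel to the $k$ singletons of $c$, and (i) gives dimension $|A|-k-1$.

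As an example with overlaps, let $p=5$ and $m=6$. Let $A$ contain one activity $(i,j)$ for each interval of at most four days, so that $|A|=18$. The cover inequality $y_{02}+y_{24}+y_{46}\le2$ has no singleton, and no activity is parallel to a member of the cover. Nevertheless it induces a face of dimension only $8$. Its lifting is the facet

$$y_{02}+y_{24}+y_{46}+y_{13}+y_{35}+y_{03}+y_{14}+y_{25}+y_{36}+2(y_{04}+y_{15}+y_{26})\le2 .$$

## 5. Complete Descriptions

Assumption (N) is no longer in force. The following configuration decides whether the window inequalities suffice.

**Definition 3.** A *chain* consists of four activities $e_r=(i_r,j_r)$, $r=1,\dots,4$, such that

$$i_1<i_2<j_1\le i_3<j_2\le i_4<j_3<j_4 .$$

The smallest chain is $(0,2),(1,3),(2,4),(3,5)$. There is no chain if any two activities are nested or disjoint. This includes a cover together with all the activities used in the lifting of Cappanera and Gallo. There is also no chain if the nonsingleton activities pairwise overlap.

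For the proofs we treat $y$ and $\omega$ as independent variables. Given $z=(y,\omega)$, the *supply* of node $v$ is $\omega_v$ minus the total $y$-value entering $v$. Its *demand* is $\omega_v$ minus the total $y$-value leaving $v$. We call $z$ a *load* if $y$ and all supplies and demands are nonnegative.

Let $\chi^Q$ be the incidence vector of the arcs and nodes of a stretch $Q$. By flow decomposition (Ford and Fulkerson 1962), the loads are exactly the vectors $\sum_Q\lambda_Q\chi^Q$ with $\lambda\ge0$. We call such an expression a *decomposition*, and the stretches with $\lambda_Q>0$ its *members*. The function $g_K$ is linear in $z$, and $g_K(\chi^Q)=g_K(Q)$.

**Lemma 2.** *Let $y$ satisfy (1), and define $\omega$ as in §2. Then $(y,\omega)$ is a load. For each decomposition $\lambda$ of it, $y$ is a convex combination of schedules in which the schedules having $Q$ as one of their stretches have total weight $\lambda_Q$, for every $Q$. If all $\lambda_Q$ are multiples of $1/n$, the weights can be chosen as multiples of $1/n$.*

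**Proof.** With $x_0=x_{m+1}=1$, the supply of $v$ is $x_v$ and its demand is $x_{v+1}$. Replace each member $Q$, going from $s$ to $t$, by an arc $(s,t+1)$ carrying flow $\lambda_Q$. This gives a unit flow from $0$ to $m+1$ in an acyclic graph whose $(0,m+1)$-paths correspond to schedules. Decompose it into paths, with weights that are multiples of $1/n$ when the flow values are. □

For a load $z$ and a window $W$, define

$$\beta_W(z)=\max_K\,\bigl(-g_K(z)\bigr),$$

where $K$ ranges over all sets of inner nodes, including $\varnothing$. For $y$ satisfying (1), we write $\beta_W(y)$ for the value at the load of Lemma 2.

**Lemma 3.** *The minimum, over the decompositions of $z$, of the total weight of the members spanning $W$ is $\beta_W(z)$. If a decomposition attains the minimum and $K$ attains the maximum, then all members are tight for $(W,K)$.*

**Proof.** By Lemma 1, the spanning weight of any decomposition is at least $-g_K(z)$, with equality only if all members are tight. It remains to find a decomposition with spanning weight at most $\beta_W(z)$.

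Merge the nodes $\le a$ into a source. Keep the activities whose head is an inner node, with capacities $y_e$. Join each inner node to a sink by an arc whose capacity is the demand of that node. Let $Y$ be the total $y$-value of the activities covering day $a+1$.

Consider the cut whose source side consists of the source and $K$. Let $T$ be the set of inner nodes outside $K$, and write $y(B,B')$ for the total value of the arcs from $B$ to $B'$. The cut has capacity

$$y(\{v\le a\},T)+y(K,T)+\operatorname{demand}(K).$$

On the other hand,

$$\sum_{v\in K}\omega_v=\operatorname{demand}(K)+y(K,T)+y(K,U),\qquad y(E_K)=y(K,U)+Y-y(\{v\le a\},T).$$

The capacity is therefore $Y+g_K(z)$, and a maximum flow has value $Y-\beta_W(z)$.

Decompose this flow into paths. The paths beginning with an activity $e$ have total weight at most $y_e$. Extend them backward along the members through $e$ of some fixed decomposition of $z$, splitting weights where needed. We obtain stretches that cover day $a+1$, end before $b$, and together exceed no arc value, supply or demand of $z$.

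Subtracting these stretches leaves a load in which the activities covering day $a+1$ have total value $\beta_W(z)$. Every stretch spanning $W$ uses one of these activities, so any decomposition of the remainder completes the construction. □

Thus the window inequalities can be separated with one maximum flow computation per window. The difficulty with several windows is that Lemma 3 may give a different decomposition for each. The next two lemmas remove this difficulty when there is no chain.

**Lemma 4.** *If there are six nodes $n_1<\dots<n_6$ lying alternately on two node-disjoint stretches, then $A$ contains a chain.*

**Proof.** List the nodes of both stretches in increasing order, and split the list into maximal runs $X_1,X_2,\dots$ of nodes of the same stretch. There are at least six runs. For $r=1,\dots,4$, the last node of $X_r$ and the first node of $X_{r+2}$ are consecutive on their stretch. The four activities joining these pairs form a chain. □

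Let $z\neq0$ be a load. Reachability will refer to arcs with $y_e>0$.

**Definition 4.** Let $s$ be the smallest node with positive supply, and let $t$ be the smallest node with positive demand that is reachable from $s$. A *greedy stretch* goes from $s$ to $t$, taking at each step a longest arc with $y_e>0$ among those from whose head $t$ is reachable.

This definition does not refer to any window.

**Lemma 5.** *Suppose that $A$ contains no chain, and let $Q^*$ be a greedy stretch of $z$. Let $W=[a,b]$ with $a\ge s$, and let $K$ attain $\beta_W(z)$. Then $Q^*$ is tight for $(W,K)$.*

**Proof.** Fix a decomposition attaining the minimum in Lemma 3, so that all its members are tight. Every arc with $y_e>0$ lies on a member. By (T1) and (T2), an arc entering $U$ lies on no old member, and an arc leaving $U$ lies on no young member.

The stretch $Q^*$ is old. By (T1), we may suppose for a contradiction that it enters $U$. Let $u$ be its first node outside $U$, and let $v_0$ be its first later node in $U$.

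The arc of $Q^*$ into $u$ leaves $U$, so an old member passes through $u$. By (T1), this member stays outside $U$ afterward and ends at an inner node $t'\notin U$. Let $C$ be the stretch that follows $Q^*$ from $s$ to $u$ and then follows this member to $t'$. The choice of $t$ gives $t\le t'<b$.

Let $v$ be the first node of $Q^*$, from $v_0$ onward, that lies on an old member. We claim that $v$ exists and belongs to $U$. If $Q^*$ leaves $U$ after $v_0$, the tail of the first arc by which it does so lies on an old member. Otherwise $t\in U$, and since $t<b$, a member ending at $t$ is old by (T2). This proves the claim.

The arc of $Q^*$ into $v$ lies on no old member: either it enters $U$, or its tail lies on no old member. So a young member also passes through $v$. Let $B$ be the stretch that follows an old member from its start $s'$ to $v$, and then follows this young member to its end $\tau$. By (T1) and (T2), $B$ lies entirely in $U$ and $\tau\ge b$. Also $s\le s'\le a$.

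We have $v\le t\le t'$, with $v\in U$ and $t'\notin U$. Hence

$$s\le s'<u<v<t'<\tau ,$$

where $s,u,t'$ lie on $C$ and $s',v,\tau$ lie on $B$. If $B$ and $C$ are node-disjoint, then $s<s'$, and Lemma 4 gives a chain.

Otherwise let $q$ be their last common node. From $u$ onward $C$ is outside $U$, so $q<u$ and $q$ lies on $Q^*$. Let $q'$ be the successor of $q$ on $B$. Then $t$ is reachable from $q'$, along $B$ to $v$ and then along $Q^*$. Since $Q^*$ takes a longest eligible arc at $q$, its node after $q$ is at least $q'$. Hence $q'\le u$, and $q'<u$ because $q'\in U$.

The part of $C$ from $q$ and the part of $B$ from $q'$ are node-disjoint, and they contain alternately the nodes

$$q<q'<u<v<t'<\tau .$$

Lemma 4 again gives a chain, a contradiction. □

Let $\bar P(A,\mathcal W)$ be the polytope defined by (1) and by (2) for all $W\in\mathcal W$ and all $K$.

**Theorem 3.** *If $\mathcal W$ has a single window, then $P(A,\mathcal W)=\bar P(A,\mathcal W)$ for every $A$. Moreover, the following statements are equivalent.*

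*(a) $A$ contains no chain.*

*(b) Every solution $y$ of (1) is a convex combination of schedules in which, simultaneously for all windows $W$, the schedules with no rest in $W$ have total weight $\beta_W(y)$.*

*(c) $P(A,\mathcal W)=\bar P(A,\mathcal W)$ for every rest rule $\mathcal W$.*

*(d) $P(A,\mathcal W)=\bar P(A,\mathcal W)$ for every rest rule with two windows.*

**Proof.** We know that $P\subseteq\bar P$. A point of $\bar P$ has $\beta_W=0$ for all $W\in\mathcal W$. The first assertion therefore follows from Lemmas 2 and 3, and (b) implies (c). Clearly (c) implies (d).

*(a) implies (b).* Let $z\ne0$ be a load with greedy stretch $Q^*$. Let $\lambda>0$ be the minimum of the supply of $s$, the demand of $t$, and the arc values on $Q^*$. Put $z_\theta=z-\theta\chi^{Q^*}$. We claim that, for every window $W=[a,b]$,

$$\beta_W(z_\lambda)=\beta_W(z)-\lambda\,[Q^*\text{ spans }W].\tag{6}$$

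If $a<s$, no member of a decomposition of $z$ or $z_\lambda$ is old, and both sides vanish.

Let $a\ge s$. For $0\le\theta<\lambda$, the loads $z_\theta$ and $z$ have the same positive arcs, supplies and demands, so $Q^*$ is greedy for $z_\theta$. The function

$$\theta\mapsto\beta_W(z_\theta)=\max_K\bigl(-g_K(z)+\theta g_K(Q^*)\bigr)$$

is continuous and piecewise linear. Its right derivative at $\theta$ is the largest value of $g_K(Q^*)$ over the sets $K$ attaining the maximum. By Lemma 5, each of these values is $-[Q^*\text{ spans }W]$. This proves (6).

Replace $z$ by $z_\lambda$ and repeat. Each step reduces an arc value, a supply or a demand to zero, so the zero load is reached within $|A|+2(m+1)$ steps. Summing (6), the resulting decomposition has spanning weight $\beta_W(z)$ for every $W$. Lemma 2 turns it into the required combination.

*(d) implies (a).* Let $e_1,\dots,e_4$ be a chain. Choose any nodes $a\le i_1$ and $b\ge j_4$, and put

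$$W_1=[a,i_4+1],\qquad W_2=[j_1-1,b].$$

Fix one singleton for each day, and let $\langle u,v\rangle$ denote the set of these singletons between nodes $u$ and $v$. Define

$$S_1=\langle j_1,i_4\rangle,\qquad S_2=\{e_2\}\cup\langle j_2,i_4\rangle,\qquad S_3=\langle j_1,i_3\rangle\cup\{e_3\}.$$

Consider the two triples of schedules below, where $\langle a,i_1\rangle\cup\langle j_4,b\rangle$ is to be added to all six schedules:

$$\text{I:}\quad \{e_1\}\cup S_1,\quad S_2\cup\{e_4\},\quad S_3;\qquad\qquad \text{II:}\quad \{e_1\}\cup S_3,\quad S_2,\quad S_1\cup\{e_4\}.$$

The two triples have the same average $y^*$. Each schedule of I rests on day $i_1+1$ or day $i_4+1$, and so in $W_1$. Each schedule of II rests on day $j_1$ or day $j_4$, and so in $W_2$. Hence $y^*\in\bar P(A,\{W_1,W_2\})$.

Suppose that $y^*$ is a convex combination of rosters for $\{W_1,W_2\}$. All six schedules work on the days in $(a,i_1]$, $(j_1,i_4]$ and $(j_4,b]$, so these rosters do too.

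A roster using $e_1$ must then rest on day $i_4+1$. It therefore avoids $e_3$ and $e_4$, and it avoids $e_2$ because $e_2$ overlaps $e_1$. Likewise, a roster using $e_4$ must rest on day $j_1$, and it avoids $e_1$, $e_2$ and $e_3$. These are two disjoint classes of rosters, each of weight $1/3$.

The only activities covering day $j_2$ with positive value are $e_2$, $e_3$ and the fixed singleton of that day. Both classes work on day $j_2$, so both use this singleton. Its value is then at least $2/3$, whereas in $y^*$ it is $1/3$. This contradiction completes the proof. □

For the usual rule, the condition is also necessary when activities are short relative to $p$.

**Corollary 2.** *If $A$ contains no chain, then $P(A,\mathcal W_p)=\bar P(A,\mathcal W_p)$ for all $p$. The converse holds for a given $p$ provided that every activity lasts at most $d$ days, $p\ge 3d-3$, and only singletons cover the first $p-3$ and the last $p-3$ days.*

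**Proof.** Only the converse needs proof. For a chain we have $d\ge2$ and

$$3\le i_4-i_1\le3d-3,\qquad 3\le j_4-j_1\le3d-3,\qquad j_3-i_2\le2d-1\le p .$$

In the last part of the proof of Theorem 3 we may thus take $a=i_4-p\ge0$ and $b=j_1+p\le m$. Then $W_1,W_2\in\mathcal W_p$, so $y^*\notin P(A,\mathcal W_p)$.

The only stretch in triple I that can exceed $p$ days goes from $i_2$ to $b$. The only one in triple II goes from $a$ to $j_3$. A window spanned by both would lie in $[i_2,j_3]$, which has at most $p$ days. So every window of $\mathcal W_p$ is respected by one of the two triples, and $y^*\in\bar P(A,\mathcal W_p)$. □

The greedy decomposition also preserves integrality. This yields a min–max formula for a crew of identical employees.

**Corollary 3.** *Suppose that $A$ contains no chain, and let $r\in\mathbb Z_+^A$. There are $n\ge1$ rosters that together use each activity $e$ exactly $r_e$ times if and only if*

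$$\sum_{e:\ i_e<t\le j_e}r_e\le n\quad\forall t,\qquad\qquad \sum_{e\in A}\alpha_er_e\le n|K|\quad\forall W\in\mathcal W,\ \forall K .$$

**Proof.** Necessity follows by summing (1) and (3) over the rosters. For sufficiency, apply the greedy decomposition to $y=r/n\in\bar P$. All its weights are multiples of $1/n$, and no member spans a window of $\mathcal W$. Lemma 2 gives the $n$ rosters. □

## 6. Facets in the Presence of Chains

In a window inequality, no coefficient exceeds the length of its activity. We now show that no polynomial bound holds for the facets of $P$ in general, even with two windows. The use of three commodities follows the universality theorem of De Loera and Onn (2006) for three-way transportation polytopes. Addition is encoded by the classical construction with three directions in the plane. The proof is self-contained.

**Theorem 4.** *Let $h_1,\dots,h_k$ be positive integers. There is an instance satisfying (N), with rule $\mathcal W_p$, $m=p+2$ and $p=O(k+\sum_r\log h_r)$, that has the following property. For some facet $wy\le w_0$ and some $\mu\ne0$, each $\mu h_r$ is of the form $w_e-w_f-w_{e'}+w_{f'}$.*

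*In particular, for $p=6N+9$ with $N\ge0$, there is such an instance with a facet whose every integer representation has a coefficient of absolute value at least $2^{N-2}$.*

**Proof.** Using binary expansions, choose a set $H$ of $O(k+\sum_r\log h_r)$ positive integers that contains $1,h_1,\dots,h_k$, and in which every $h\neq1$ can be written as $h'+h''$ with $h',h''\in H$. Fix one such sum for each $h\ne1$. Let $X\subset\mathbb Z^2$ consist of

- the point $o=(0,0)$,
- the points $(h,0)$ and $(h,h)$ for $h\in H$, and
- the points $(h,h'')$ for $h\in H\setminus\{1\}$.

Then $|X|=3|H|$. For $\xi=(\xi_1,\xi_2)\in X$, put $\xi_0=0$.

Let $p=2|X|+3$. Name the nodes $3,\dots,|X|+2$ as $u_\xi$, $\xi\in X$, and the nodes $|X|+3,\dots,p-1$ as $v_\xi$, $\xi\in X$. The activities are

$$(i,u_\xi),\qquad (u_\xi,v_\eta),\qquad (v_\eta,p+i)\qquad\qquad(i\in\{0,1,2\};\ \xi,\eta\in X),$$

together with one additional singleton for each day. Condition (N) holds.

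Consider the face of $P$ on which the additional singletons are unused and $x_3=\dots=x_p=0$. Its rosters are the sets $\{(i,u_\xi),(u_\xi,v_\eta),(v_\eta,p+j)\}$ with $j\le i$. Such a roster has $2+i-j$ rest days. Hence those with $i=j$, which we denote by $S(i,\xi,\eta)$, are the vertices of a face $F$.

Give the three kinds of activities the costs $\xi_i$, $-\min_l(\xi_l-\eta_l)$ and $-\eta_i$, respectively. The cost of $S(i,\xi,\eta)$ is nonnegative, and it vanishes exactly when $i$ minimizes $\xi_i-\eta_i$. The rosters of zero cost thus generate a nonempty proper face $F'$ of $F$. Choose a facet $wy\le w_0$ of $P$ that contains $F'$ but not $F$.

Put $\phi_i(\xi)=w_{(i,u_\xi)}-w_{(0,u_\xi)}$. The rosters $S(i,\xi,\xi)$ all lie in $F'$, so $w_{(v_\xi,p+i)}-w_{(v_\xi,p)}=-\phi_i(\xi)$. Consequently,

$$w(S(i,\xi,\eta))=w(S(0,\xi,\eta))+\phi_i(\xi)-\phi_i(\eta).\tag{7}$$

Suppose that $\xi_i-\eta_i=\xi_j-\eta_j$ with $i\ne j$. There are only three indices, so $i$ and $j$ are both minimizers for one of the ordered pairs $(\xi,\eta)$ and $(\eta,\xi)$. By (7),

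$$\phi_i(\xi)-\phi_i(\eta)=\phi_j(\xi)-\phi_j(\eta).$$

Define $\Phi(\xi)=(\phi_1(\xi)-\phi_1(o),\ \phi_2(\xi)-\phi_2(o))$. We have shown that if two points of $X$ agree in the first coordinate, in the second coordinate, or in the difference of their coordinates, then so do their images under $\Phi$. Since $\Phi(o)=o$, there are numbers $\mu_h$ with

$$\Phi(h,0)=(\mu_h,0),\qquad \Phi(h,h)=(\mu_h,\mu_h),\qquad \Phi(h,h'')=(\mu_h,\mu_{h''}).$$

The points $(h,h'')$ and $(h',0)$ have the same difference of coordinates, so $\mu_h=\mu_{h'}+\mu_{h''}$. By induction, $\mu_h=h\mu$ with $\mu=\mu_1$, and thus $\Phi(\xi)=\mu\xi$ on $X$.

If $\mu=0$, then (7) does not depend on $i$. For each pair $(\xi,\eta)$ it equals $w_0$ for some $i$, so the facet would contain $F$. Hence $\mu\neq0$, and

$$\mu h=w_{(1,u_{(h,0)})}-w_{(0,u_{(h,0)})}-w_{(1,u_o)}+w_{(0,u_o)}\qquad\forall h\in H .$$

For the last assertion take $H=\{1,2,4,\dots,2^N\}$, so that $p=6N+9$. If $w$ is integral, then so is $\mu$. A signed sum of four coefficients then has absolute value at least $2^N$. □

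## 7. Conclusions

The cover inequalities for the working days constraints have been analyzed on the single-employee polytope of the whole horizon, with arbitrary overlaps between activities. Under assumption (N), the dimensions of their faces and their facet-inducing liftings are given by closed formulas. The larger class of window inequalities, together with the trivial ones, gives the convex hull for any single window. It does so for every rest rule exactly when the activities contain no chain.

Real sets of pairings will often contain chains. For them the window inequalities remain valid and efficiently separable, and Theorems 1 and 2 still apply, but the description may be incomplete. We have not characterized completeness for a fixed $p$ outside the hypotheses of Corollary 2. The facet results do not cover resource constraints or incompatibilities between nonoverlapping activities, and no computational experiments have been carried out. These questions are left for future work.
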